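# A Short Proof of the Convergence Bound for Context-Dependent Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

The appeal of an item often depends on the other items offered with it. The context dependent random utility model (CDM) of Seshadri, Peysakhovich and Ugander describes such effects with $d$ pairwise parameters. Their main theorem states that maximum likelihood recovers these parameters from $m$ choices with expected squared error at most $c\,(d-1)/m$. We give a short, self-contained proof. By measuring error in log-probabilities, we replace the usual curvature analysis of the likelihood with an inequality between two real numbers. The proof covers arbitrary choice sets and every sample size, and its constant is no larger than the original one. Small changes extend it to low-rank fits and improve its dependence on the smallest choice probability.

## 1. Introduction

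Choice models turn records of past decisions into predictions in marketing, transportation and ranking. The multinomial logit (MNL) model (Luce, 1959) gives each item one utility, so the odds between two items cannot depend on what else is available. Experiments show that they often do (Tversky and Simonson, 1993). Seshadri, Peysakhovich and Ugander (2019), henceforth SPU, introduced the CDM, in which each item in a choice set raises or lowers the utility of each other item.

The main guarantee for this model is SPU's Theorem 3, a finite-sample bound on the error of the maximum likelihood estimate (MLE). Its proof takes several pages. It encodes choices with cyclic permutation matrices, computes the Hessian of the log-softmax, determines its kernel, and minimizes its second eigenvalue over a cube. It then derives strong convexity in a semi-norm, and bounds the score in the dual semi-norm through pseudoinverse and trace calculations.

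Our contribution is a proof that needs no curvature analysis. Curvature is a matrix question only because the normalizing constant couples the items of a choice set. On the logarithmic scale, that constant is an additive term orthogonal to the centered utilities, so including it in the error can only make the error larger. Once it is included, probabilities are obtained by exponentiating one coordinate at a time. It is then enough to know that

$$
(q-p)(\log q-\log p)\ \ge\ \gamma\,(\log q-\log p)^2
\qquad\text{for real } p,q\ge\gamma>0. \tag{1}
$$

This holds because the exponential function has slope at least $\gamma$ between $\log p$ and $\log q$. What remains is the variance calculation familiar from least squares.

### 1.1 Related Work

SPU adapt the MNL analysis of Shah et al. (2016). Seshadri, Ragain and Ugander (2020) add tail bounds for both models. They keep the same outline, and establish strong convexity using the rank-one eigenvalue result of Bunch, Nielsen and Sorensen (1978). Hajek, Oh and Xu (2014) and Vojnović and Yun (2017) also pair a Hessian bound with a score bound, as do Vojnović and Wang (2026) for random hypergraphs. Li and Xu (2026) study a different question, the behavior of the unconstrained MLE for pairwise comparisons above a sample size threshold.

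Our ingredients are classical. Combining first-order optimality with monotonicity is standard. The closest formulation is Proposition 4.1 of Juditsky and Nemirovski (2019), which takes the modulus of monotonicity as a hypothesis. Treating normalizing constants as additional linear coordinates comes from log-linear models (Birch, 1963), and SPU use centered log-probabilities to study identifiability. Barron and Sheu (1991) compare divergences with squared log-ratios in the spirit of (1). Our variance calculation is the geometric form of the trace calculation of Shah et al., combined with Popoviciu's variance inequality. The weights in Appendix C.3 follow an idea from self-concordant analyses of logistic regression (Bach, 2010; Faury et al., 2020). What we add is the arrangement that removes the Hessian from the CDM proof. We use no result of these papers as a black box.

## 2. Modeling Choice Data

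### 2.1 The CDM

Let $\mathcal X$ be a set of $n\ge2$ items. A CDM has a parameter $u_{xz}$ for each ordered pair of distinct items, so $u\in\mathbb R^d$ with $d=n(n-1)$. (This is the meaning of $d$ in SPU's proof. Their main text also uses $d$ for the number of free parameters, which is one less.) Item $x$ is chosen from $C\subseteq\mathcal X$ with probability

$$
P_u(x\mid C)=\frac{\exp u(x\mid C)}{\sum_{y\in C}\exp u(y\mid C)},
\qquad
u(x\mid C)=\sum_{z\in C\setminus\{x\}}u_{xz}.
$$

A *rank-$r$ CDM* has $u_{xz}=c_z^Tt_x$ for vectors $c_z,t_x\in\mathbb R^r$. Adding a constant to all parameters changes no probability. Following SPU, we work in the compact convex set

$$
\mathcal U_B=\{u\in\mathbb R^d:\ \|u\|_\infty\le B,\ \mathbf 1^Tu=0\}.
$$

A dataset $\mathcal D=\{(x_j,C_j)\}_{j=1}^m$ consists of independent choices $x_j\sim P_{u^\star}(\cdot\mid C_j)$, where $2\le|C_j|\le k_{\max}$. The sets are held fixed. If they were drawn at random, we condition on them. For $u\in\mathcal U_B$ each utility has absolute value at most $(k_{\max}-1)B$, so

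$$
P_u(x\mid C_j)\ \ge\ \gamma:=\frac{1}{1+(k_{\max}-1)\,e^{2(k_{\max}-1)B}}. \tag{2}
$$

### 2.2 Log-probabilities

We use vectors with one coordinate for each pair $(j,x)$ with $x\in C_j$. The coordinates that share an index $j$ form a *block*. Call a vector *balanced* if each block sums to zero, and *flat* if it is constant on each block. Balanced vectors are orthogonal to flat vectors. Unmarked norms and inner products are Euclidean, and logarithms of vectors are taken coordinatewise.

Define the observed choices, the model probabilities and the centered utilities by

$$
Y_{jx}=\mathbf 1[x_j=x],\qquad
p(u)_{jx}=P_u(x\mid C_j),\qquad
(Xu)_{jx}=u(x\mid C_j)-\frac1{|C_j|}\sum_{y\in C_j}u(y\mid C_j).
$$

The map $X$ is linear, $X\mathbf 1=0$, and every $Xu$ is balanced. Centering the utilities does not change the probabilities, so

$$
\log p(u)_{jx}=(Xu)_{jx}-\log\sum_{y\in C_j}\exp\big((Xu)_{jy}\big). \tag{3}
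$$

In particular, $\log p(u)-Xu$ is flat.

## 3. Identifiability and Estimation

The dataset *identifies* the CDM if $p(u)=p(u')$ only when $u-u'$ is a multiple of $\mathbf 1$. This is the only assumption on the choice sets in the main theorem. For completeness we include SPU's sufficient condition for it.

**Proposition 1** (SPU, Theorem 1). *Suppose the dataset contains all choice sets of two distinct sizes $k,k'\in\{2,\dots,n\}$, where $3\le k\le n-1$. Then it identifies the CDM.*

Appendix A contains a short proof. The results below do not depend on it.

### 3.1 Convergence Guarantees

As in SPU's proof, let $\hat u_{\rm MLE}$ maximize the log-likelihood $\langle Y,\log p(u)\rangle$ over $\mathcal U_B$. Let $\lambda_2(L)$ be the second smallest eigenvalue of $L=X^TX/m$.

**Theorem 1** (SPU, Theorem 3). *Suppose the dataset identifies the CDM. Then $\lambda_2(L)>0$, and for every $u^\star\in\mathcal U_B$,*

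$$
\mathbb E\,\|\hat u_{\rm MLE}-u^\star\|^2\ \le\ c_{B,k_{\max}}\frac{d-1}{m},
\qquad
c_{B,k_{\max}}=\frac1{2\gamma^2\lambda_2(L)}.
$$

Appendix B contains the proof, which uses only (1)–(3).

The matrix $L$ is the same as in SPU. Their integer design matrix $G(\mathcal D)$ is $X$ with block $j$ multiplied by $|C_j|$. Hence $\lambda_2(L)\ge\lambda_2(G^TG/m)/k_{\max}^2$, and the constant can also be expressed through $B$, $k_{\max}$ and the spectrum of $G$, as in their statement. Appendix C.1 checks that $c_{B,k_{\max}}$ is at most the explicit constant at the end of their proof.

### 3.2 Low-rank Models and a Sharper Constant

SPU remark that their guarantee also applies to CDMs of any rank. Rank constraints are not convex, and the following variant covers them.

**Proposition 2.** *Under the assumptions of Theorem 1, let $\tilde u\in\mathcal U_B$ be any estimator whose likelihood is always at least that of $u^\star$. Then*

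$$
\mathbb E\,\|\tilde u-u^\star\|^2\le\frac{2}{\gamma^2\lambda_2(L)}\cdot\frac{d-1}{m}.
$$

This applies to a maximizer of the likelihood over any subset of $\mathcal U_B$ that contains $u^\star$.

Because the argument treats coordinates separately, it also lets us weight them separately. Doing so replaces the factor $\gamma^{-2}$ by nearly its square root.

**Proposition 3.** *Under the assumptions of Theorem 1,*

$$
\mathbb E\,\|\hat u_{\rm MLE}-u^\star\|^2\le\frac{1+\log(1/\gamma)}{\gamma\,\lambda_2(L)}\cdot\frac{d-1}{m}.
$$

These propositions are proved in Appendices C.2 and C.3.

## 4. Conclusion

The convergence guarantee for the CDM follows from orthogonality, a scalar inequality and a variance bound. The proof uses little about the model: its utilities are linear in the parameters, and its probabilities are bounded below. The pairwise structure of context effects enters through $\lambda_2(L)$. Understanding how this eigenvalue depends on the collection of choice sets is a separate question, which we have not addressed.

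## A. Proof of Identifiability

We apply SPU's idea of exchanging one item of a choice set to a vector in the kernel of $X$.

**Proof of Proposition 1.** Suppose $p(u)=p(u')$, and put $v=u-u'$. By (3), the balanced vector $Xv$ is also flat, so it is zero. Fix $x\ne y$. Then $v$ gives $x$ and $y$ equal utilities in every observed set containing both:

$$
(v_{xy}-v_{yx})+\sum_{z\in S}(v_{xz}-v_{yz})=0
$$

for every $S\subseteq\mathcal X\setminus\{x,y\}$ of size $k-2$ or $k'-2$. Since $0<k-2<n-2$, exchanging one element of $S$ shows that $v_{xz}-v_{yz}$ has the same value $\delta$ for all $z\notin\{x,y\}$. Comparing the two sizes gives $\delta=0$, and then $v_{xy}=v_{yx}$. As $x$ and $y$ were arbitrary, $v$ is symmetric and depends only on its second index. It is therefore constant. ∎

## B. Convergence Proof

**Proof of Theorem 1.** Write

$$
p=p(u^\star),\qquad q=p(\hat u_{\rm MLE}),\qquad h=\log q-\log p,\qquad w=X(\hat u_{\rm MLE}-u^\star).
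$$

*The error is controlled by the noise.* The segment from $\hat u_{\rm MLE}$ to $u^\star$ lies in $\mathcal U_B$, so the log-likelihood has nonpositive derivative at $\hat u_{\rm MLE}$ along it. By (3), this derivative is $\langle q-Y,w\rangle$. Also by (3), $h-w$ is flat, and hence orthogonal to the balanced vectors $w$ and $q-p$. Therefore

$$
\gamma\|w\|^2\ \le\ \gamma\|h\|^2\ \le\ \langle q-p,h\rangle\ =\ \langle q-p,w\rangle\ \le\ \langle Y-p,w\rangle. \tag{4}
$$

The four steps use, in order, Pythagoras, inequalities (1) and (2) in each coordinate, orthogonality, and the sign of the derivative.

Fix an orthonormal basis $\mathcal F$ of the range of $X$. It has at most $d-1$ elements, since $X\mathbf 1=0$. Expanding $w$ in this basis and applying Cauchy–Schwarz to the right side of (4) gives

$$
\gamma^2\|w\|^2\le\sum_{f\in\mathcal F}\langle Y-p,f\rangle^2. \tag{5}
$$

*Each term has mean at most $1/2$.* The variable $\langle Y,f\rangle=\sum_j f_{j,x_j}$ has mean $\langle p,f\rangle$ and independent summands. Let $a_j$ and $b_j$ be the smallest and largest entries of $f$ in block $j$. The $j$th summand lies within $(b_j-a_j)/2$ of their midpoint. Since every block has at least two entries,

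$$
\mathbb E\langle Y-p,f\rangle^2=\sum_j\operatorname{Var}(f_{j,x_j})
\le\sum_j\frac{(b_j-a_j)^2}{4}
\le\sum_j\frac{a_j^2+b_j^2}{2}
\le\frac{\|f\|^2}{2}=\frac12.
$$

With (5), this gives $\mathbb E\|w\|^2\le(d-1)/(2\gamma^2)$.

*Returning to the parameters.* If $Xv=0$, then $p(v)=p(0)$ by (3), so $v$ is a multiple of $\mathbf 1$ by identifiability. Thus the kernel of $L$ is spanned by $\mathbf 1$, and $\lambda_2(L)>0$. Since $\hat u_{\rm MLE}-u^\star$ is orthogonal to $\mathbf 1$,

$$
m\,\lambda_2(L)\;\mathbb E\|\hat u_{\rm MLE}-u^\star\|^2\ \le\ \mathbb E\|w\|^2\ \le\ \frac{d-1}{2\gamma^2}. \qquad ∎
$$

## C. Auxiliary Material

Nothing in this appendix is needed for the proof of Theorem 1.

### C.1 Comparing the Constants

Put $k=k_{\max}$ and $b=(k-1)B$. SPU's explicit constant is $2/(\beta^2\lambda_2(L))$, where $\beta$ is the minimum over $s\in[-b,b]^k$ of the second smallest eigenvalue of

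$$
H(s)=\nabla^2\log\sum_i e^{s_i}=\operatorname{diag}(\pi)-\pi\pi^T,
\qquad \pi_i=\frac{e^{s_i}}{\sum_l e^{s_l}}.
$$

This matrix is positive semidefinite and annihilates $\mathbf 1$. At $s=(-b,b,\dots,b)$ we have $\pi_1=\gamma$. The vector $v=e_1-\mathbf 1/k$ is orthogonal to $\mathbf 1$, with $v^TH(s)v=\gamma(1-\gamma)$ and $\|v\|^2=1-1/k\ge1/2$. Hence $\beta\le2\gamma$, and

$$
\frac1{2\gamma^2\lambda_2(L)}\le\frac{2}{\beta^2\lambda_2(L)}.
$$

### C.2 Proof of Proposition 2

Define $p,q,h,w$ as in Appendix B, with $\tilde u$ in place of $\hat u_{\rm MLE}$. The hypothesis on the likelihood says that $\langle Y,h\rangle\ge0$. In each coordinate $i$, Taylor's theorem for the exponential between $\log p_i$ and $\log q_i$ gives

$$
q_i-p_i-p_ih_i\ge\tfrac\gamma2h_i^2.
$$

Sum over $i$, and use that $q-p$ and $Y-p$ are balanced:

$$
\tfrac\gamma2\|w\|^2\le\tfrac\gamma2\|h\|^2\le-\langle p,h\rangle\le\langle Y-p,h\rangle=\langle Y-p,w\rangle.
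$$

This is the conclusion of (4) with $\gamma/2$ in place of $\gamma$. The rest of Appendix B applies unchanged. ∎

### C.3 Proof of Proposition 3

Keep the notation of Appendix B, and set

$$
\kappa=1+\log(1/\gamma),\qquad \omega_i=\frac{p_i}{1+\log(p_i/\gamma)}.
$$

These weights are not random. Since $1\le1+\log s\le s$ for $s\ge1$, and $\gamma\le p_i\le 1$, they satisfy $\gamma\le\omega_i\le p_i\le\kappa\,\omega_i$. In place of (1) we use

$$
(q_i-p_i)h_i=p_i(e^{h_i}-1)h_i\ \ge\ \omega_ih_i^2. \tag{6}
$$

For $h_i\ge0$, this follows from $e^{h_i}-1\ge h_i$. For $h_i=-t<0$, it follows from $1-e^{-t}\ge t/(1+t)$ and $t\le\log(p_i/\gamma)$.

Let $\|f\|_\omega^2=\sum_i\omega_if_i^2$, and let $Q$ subtract from each block its $\omega$-weighted mean. Then $Q$ is an orthogonal projection for this norm, and it annihilates flat vectors. Put $g=Qh=Qw$. Since $g-w$ is flat, (6) and the last two steps of (4) give

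$$
\|g\|_\omega^2\le\|h\|_\omega^2\le\langle q-p,h\rangle\le\langle Y-p,w\rangle=\langle Y-p,g\rangle.
$$

The vector $g$ lies in the range of $QX$, a fixed space of dimension at most $d-1$. Let $\mathcal F'$ be an $\omega$-orthonormal basis of this space. Pythagoras, the bound $\omega_i\ge\gamma$, and Cauchy–Schwarz as in (5) give

$$
\gamma\|w\|^2\le\gamma\|g\|^2\le\|g\|_\omega^2\le\sum_{f\in\mathcal F'}\langle Y-p,f\rangle^2.
$$

Each term on the right has mean

$$
\sum_j\operatorname{Var}(f_{j,x_j})\le\sum_ip_if_i^2\le\kappa\|f\|_\omega^2=\kappa.
$$

Thus $\mathbb E\|w\|^2\le\kappa(d-1)/\gamma$, and the last step of Appendix B completes the proof. ∎
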